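\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.3cm]{geometry}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}

\title{\Large\textbf{On Counting the Latent Factors Behind Ordered Treatments}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rose and Shem-Tov show that selection into an ordered treatment follows a two-factor hurdle model when all compliers are on the extensive margin. We determine how many factors a hurdle model needs, in the worst case, under the LATE assumptions alone. With $K$ instrument values and $\bar D$ positive treatment levels, representing choices takes exactly $\min\{K,\bar D\}$ factors. Fitting the observed data takes exactly $\min\{\lceil K/2\rceil,\bar D\}$. An approximate fit can be almost as demanding. For any $\delta\in(0,1)$, large $K$, and $\bar D\ge K^2$, some data with a binary outcome stay a fixed total variation distance, depending only on $\delta$, from every monotone hurdle model with at most $K^{1-\delta}$ factors.
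\end{abstract}

Extrapolating from instrumental variables estimates usually calls for a model of selection. When treatment is binary, one latent factor is enough: the Local Average Treatment Effect (LATE) assumptions are equivalent to a single threshold-crossing equation \citep{vytlacil2002}. When treatment has ordered levels $0,\dots,\bar D$, as in \citet{angrist1995}, one factor is restrictive, and the representation in \citet{vytlacil2006} uses $\bar D$. \citet{rose2026} obtain a hurdle model with two factors by adding the assumption of ``extensive margin compliers only'' (EMCO). They contrast this with the possibly $\bar D$ factors allowed by LATE alone, and they attribute the identifying power of EMCO to the difference.

This paper asks how far such a reduction in dimension can go without EMCO. We study hurdle models with $r$ factors, in which an individual reaches a level of treatment when each factor clears a threshold. The class contains the single-index model, Vytlacil's model, and Rose and Shem-Tov's model. The answer turns on the number $K$ of values the instrument takes.

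Representing every choice pattern allowed by LATE takes exactly $\min\{K,\bar D\}$ factors. With a binary instrument, LATE is therefore already a two-factor model. With a richer instrument, every one of these factors can matter for inference. We give a population with no average treatment effects whose data, read through any model with fewer factors and outcomes in $[0,1]$, imply that some average effect is nonzero.

The data can reveal fewer factors. Fitting every distribution of observables allowed by LATE takes exactly $\min\{\lceil K/2\rceil,\bar D\}$. The lower bound comes from a moment inequality that tests the number of factors. Between the two counts lies a range of models that can never be rejected against LATE but can change conclusions about treatment effects.

Our main result shows that the need for many factors does not come from insisting on an exact fit. For each $\delta\in(0,1)$ and all large $K$ and $\bar D$, we construct LATE data with a binary outcome that every monotone hurdle model with at most $\min\{K,\sqrt{\bar D}\}^{1-\delta}$ factors misses by a fixed total variation distance. When $\bar D\ge K^2$, this nearly matches the number of factors that gives a perfect fit. We also study linear factor structures, for which the number needed for an exact fit lies between $\min\{\lceil K/3\rceil,\bar D\}$ and $\min\{\lceil K/2\rceil,\bar D\}$.

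The closest earlier work is \citet{vytlacil2006} and \citet{rose2026}. Both show that one factor can fail to represent choices. We know of no previous lower bound for this model that grows with $K$ or $\bar D$. \citet{lee2018} identify treatment effects in models with several thresholds, taking the number of factors as known. \citet{kwon2024}, \citet{kaido2025} and \citet{miranda2026} characterize when some population satisfying the IV assumptions fits the data, whereas we ask how complex that population must be. For a binary instrument, our upper bound on the factors needed to fit the data follows readily from Kwon and Roth's analysis. In combinatorial terms, the number of hurdles is a Ferrers dimension \citep{doignon1984}, and our two exact examples contain the ``standard example'' of \citet{dushnik1941}. The difficulty here is that choice patterns are unobserved. A lower bound has to hold for every population that matches the data or comes close to doing so.

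\section{Setting and notation}

The instrument $Z_i$ takes each of the values $1,\dots,K$ with positive probability, where $K\ge2$. Potential treatments are $D_i(z)\in\{0,\dots,\bar D\}$ and potential outcomes are $Y_i(d)\in\mathbb R$. The researcher sees $Z_i$, $D_i=D_i(Z_i)$ and $Y_i=Y_i(D_i)$. A \emph{population} is a joint distribution of potential treatments and outcomes.

\begin{ass}[\textbf{LATE}]\label{a:late}
(i) $\Pr(D_i(K)>D_i(1))>0$. (ii) Potential treatments and outcomes are jointly independent of $Z_i$. (iii) $D_i(1)\le\dots\le D_i(K)$ for all $i$.
\end{ass}

The \emph{data} are the distributions $P_z$ of $(D_i,Y_i)$ given $Z_i=z$. A population \emph{fits} the data if it generates $P_1,\dots,P_K$. EMCO is the further restriction that, for every $z<K$, $D_i(z+1)>D_i(z)$ only if $D_i(z)=0$.

Counting factors requires some structure, since a single unrestricted variable can label all compliance types. We use the following.

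\begin{ass}[\textbf{$r$-factor hurdle model}]\label{a:hurdle}
There are random variables $U_i^1,\dots,U_i^r$, independent of $Z_i$ jointly with potential outcomes, and thresholds $\pi^j_d(z)\in[-\infty,\infty]$ such that
\[
1(D_i(z)\ge d)=\prod_{j=1}^r 1\big(U_i^j\le\pi_d^j(z)\big)\qquad\text{for all } z \text{ and all } d\ge1 .
\]
\end{ass}

An \emph{$r$-factor population} is one that satisfies Assumptions \ref{a:late} and \ref{a:hurdle}. The factors may be arbitrarily dependent on each other and on potential outcomes, and every threshold may depend on the instrument.

The case $r=1$ is the single-index model. Vytlacil's model has $r=\bar D$, with factor $d$ entering only the equation for level $d$. Rose and Shem-Tov's model has $r=2$, where one factor's thresholds depend only on $z$ and the other's only on $d$.\footnote{Each factor enters finitely many nested conditions, so it can be replaced by the number of those conditions that it fails. Strict and weak inequalities therefore give the same model, and each factor can be taken to have finite support.}

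\section{Factors needed to represent choices}

We begin with counterfactual choices and what they imply about treatment effects. All proofs are in the Appendix.

\begin{proposition}\label{p:choices}
Let $k=\min\{K,\bar D\}$.
\begin{enumerate}
\item[(i)] Every population satisfying Assumption \ref{a:late} is a $k$-factor population. When $K=2$, it has a two-factor representation in which one factor's thresholds do not depend on the instrument.
\item[(ii)] Suppose $k\ge2$. There is a population satisfying Assumption \ref{a:late}, with a binary outcome, in which $\E[Y_i(d)]$ is the same for all $d$ and whose data are fit by a single-index population. Yet for $r<k$, every $r$-factor population with potential outcomes in $[0,1]$ that fits these data has
\[
\frac1k\sum_{d=0}^{k-1}\E[Y_i(d)-Y_i(k)]\ \ge\ \frac{k-r}{k^2}\ >\ 0 .
\]
In particular, $k$ cannot be lowered in part (i).
\end{enumerate}
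\end{proposition}

Part (i) bears on how Rose and Shem-Tov's equivalence should be read. Their instrument is binary, and in that case EMCO is needed neither for two factors nor for excluding the instrument from one of them. What EMCO adds is that the threshold moved by the instrument is the same at every positive level. This restriction is the source of its identifying power.

The example in part (ii) is a sequence of judges, each of whom gives the longest sentence to the defendants treated most leniently by the previous judge. The same data arise if each judge adds one month to every sentence, up to a cap. In the second account more defendants pass through each sentence length, so the data seem to say more about its average outcome. Any model with too few factors must include some of this turnover.

\section{Factors needed to fit the data}

One factor fit the data in the last example, although the true choices needed $k$. We next ask how many factors the data can force a researcher to use.

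\begin{proposition}\label{p:data}
Let $k=\min\{\lceil K/2\rceil,\bar D\}$.
\begin{enumerate}
\item[(i)] All data generated under Assumption \ref{a:late} are fit by a $k$-factor population.
\item[(ii)] Some data generated under Assumption \ref{a:late}, with a binary outcome, are not fit by any $r$-factor population with $r<k$.
\item[(iii)] All data generated under Assumption \ref{a:late} and EMCO are fit by a single-index population.
\end{enumerate}
\end{proposition}

Rejecting $r$ factors in favor of LATE is thus possible exactly when $\bar D>r$ and $K\ge2r+1$. If $\lceil K/2\rceil\le r<\min\{K,\bar D\}$, the restriction cannot be tested, but by Proposition \ref{p:choices} it can rule out the true average effects.

Part (iii) complements Rose and Shem-Tov's finding that single-index populations satisfy EMCO only in special cases. The two models generally disagree about counterfactual choices, but the second factor in the EMCO model can never be detected.

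\begin{table}[ht]
\centering
\caption{A population whose data require three factors}\label{t:ex}
\medskip
\begin{tabular}{lccccc}
\toprule
 & $z=1$ & $z=2$ & $z=3$ & $z=4$ & $z=5$\\
\midrule
Group 0 & $\mathbf{0}^*$ & $1$ & $2$ & $2$ & $3$\\
Group 1 & $1^*$ & $1^*$ & $\mathbf{1}^*$ & $2$ & $3$\\
Group 2 & $2^*$ & $2^*$ & $2^*$ & $2^*$ & $\mathbf{2}^*$\\
\bottomrule
\end{tabular}

\medskip
\parbox{0.8\textwidth}{\footnotesize\emph{Notes:} Entries are potential treatments for three groups of equal size. The outcome is one in starred cells and zero elsewhere. Bold marks the least treated group at odd values of $z$.}
\end{table}

Table \ref{t:ex} illustrates part (ii). Group 0 starts below group 1, joins it, and then overtakes it. The groups have different outcomes while they share a level, so the data show which one moved on. Each group in turn is revealed to be the least treated, and each must be held back by a different factor. Revealing an overtaking takes two steps of the instrument, which accounts for the $K/2$.

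\subsection{A testable implication}

The same reasoning applies to any data. Choose a nonempty set of levels $\mathcal D\subseteq\{0,\dots,\bar D-1\}$. For each $d\in\mathcal D$, choose instrument values $a_d\le b_d$ and a Borel set $A_d$ of outcomes, and let
\begin{align*}
\theta_d={}&P_1(D=d,Y\in A_d)-P_{a_d}(D=d,Y\in A_d)+P_{b_d}(D=d,Y\in A_d)\\
&-\big[P_{a_d}(D>d)-P_1(D>d)\big]-\big[P_{b_d}(D\ge d)-P_{a_d}(D\ge d)\big].
\end{align*}
This is a lower bound on the share of individuals with $D_i(1)=D_i(b_d)=d$.

\begin{proposition}\label{p:test}
If an $r$-factor population fits the data, then
\[
\sum_{d\in\mathcal D}\theta_d\ \le\ r\,\max_{d\in\mathcal D}P_{b_d}(D\le d).
\]
\end{proposition}

This necessary condition involves only observed probabilities. A violation survives small changes in the data, so the lower bound in Proposition \ref{p:data} also holds for some populations in which every monotone compliance type has positive mass.

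\section{Limits to approximation}

A researcher may be content with a model that fits approximately. The examples so far pose no obstacle to this. The $k$-group version of Table \ref{t:ex} needs $k$ factors for an exact fit, but a single-index population can match it at each instrument value except for a share $1/k$ of individuals. One might therefore hope that any given accuracy can be reached with a number of factors that does not depend on $K$ or $\bar D$. Our main result rules this out. Write $\mathrm{TV}$ for total variation distance.

\begin{proposition}\label{p:approx}
For every $\delta\in(0,1)$ there are $\varepsilon>0$ and $M_0$ with the following property. Whenever $M=\min\{K,\sqrt{\bar D}\}\ge M_0$, there are data $P_1,\dots,P_K$ generated under Assumption \ref{a:late}, with a binary outcome, such that
\[
\frac1K\sum_{z=1}^K\mathrm{TV}(P_z,Q_z)\ \ge\ \varepsilon
\]
for the data $Q_1,\dots,Q_K$ of every $r$-factor population with $r\le M^{1-\delta}$.
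\end{proposition}

The left side is the distance between the joint distributions of $(Y_i,D_i,Z_i)$ when the instrument is uniform. If $\bar D\ge K^2$, then $K^{1-\delta}$ factors leave a fixed error, while $\lceil K/2\rceil$ factors leave none. The constant $\varepsilon$ that we obtain is small. What matters is that it does not shrink as $K$ and $\bar D$ grow.

An approximating population can misplace a few individuals at each instrument value. Over many values, these errors may let it reshuffle everyone. We therefore make no attempt to follow individuals across the whole range of the instrument. We build a short schedule in which a few groups repeatedly overtake one another, and we nest that schedule inside each group, many times over. A population close to the data must follow most copies of the schedule closely. A population with few factors must break the schedule in a fixed share of the layers.

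\section{Linear factor structures}

Another way to reduce dimension is to keep Vytlacil's $\bar D$ equations and give their unobservables a linear factor structure.

\begin{ass}[\textbf{$r$-factor linear model}]\label{a:linear}
There is a random vector $W_i\in\mathbb R^r$, independent of $Z_i$ jointly with potential outcomes, and there are loadings $\lambda_d\in\mathbb R^r$ and thresholds $C^d(z)$, such that $1(D_i(z)\ge d)=1(\lambda_d'W_i\le C^d(z))$ for all $z$ and all $d\ge1$.
\end{ass}

Here a high value of one factor can offset a low value of another. The number of factors needed has the same order as before.

\begin{proposition}\label{p:linear}
(i) All data generated under Assumption \ref{a:late} are fit by a population satisfying Assumptions \ref{a:late} and \ref{a:linear} with $r=\min\{\lceil K/2\rceil,\bar D\}$. (ii) Some data generated under Assumption \ref{a:late}, with a finitely supported outcome, are fit by no such population with $r<\min\{\lceil K/3\rceil,\bar D\}$.
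\end{proposition}

Once $K\ge3\bar D-2$, the data can thus force all $\bar D$ unobservables in Vytlacil's representation to be linearly independent.

\section{Conclusion}

The complexity of selection into an ordered treatment is limited by the instrument as well as by the number of treatment levels. With a binary instrument, two hurdle factors represent all monotone choices and one fits all data. With many instrument values and many levels, no fixed number suffices, even for an arbitrarily close fit. It is in such designs that EMCO delivers a reduction in dimension. These are worst-case results, and Proposition \ref{p:test} offers a check on a proposed model in a given application. We leave open the exact count for linear structures and whether $\sqrt{\bar D}$ can be improved in Proposition \ref{p:approx}.

\appendix
\section{Proofs}

We drop the subscript $i$ and ignore null events.

\subsection{Preliminaries}

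An individual's \emph{state} at $z$ is $S(z)=(D(z),Y(D(z)))$. A \emph{path} is a sequence of states in which the level never falls and the outcome changes only when the level does. Under Assumption \ref{a:late}, $(S(1),\dots,S(K))$ is a path. Conversely, any distribution over paths comes from a population satisfying parts (ii) and (iii) of that assumption: let $Y(d)$ be the path's outcome at level $d$, or zero if it never visits $d$. Given (ii) and (iii), part (i) depends only on the data.

An individual \emph{crosses $d$} between $z$ and $z'\ge z$ if $D(z)<d\le D(z')$. By monotonicity, this has probability
\begin{equation}\label{e:cross}
P_{z'}(D\ge d)-P_z(D\ge d).
\end{equation}

\begin{lemma}\label{l:union}
In an $r$-factor population, any finitely many events $L_t=\{D(z_t)\le d_t\}$ with $d_t<\bar D$ satisfy $\Pr(\bigcup_tL_t)\le r\max_t\Pr(L_t)$.
\end{lemma}

\begin{proof}
We have $L_t=\bigcup_j\{U^j>\pi^j_{d_t+1}(z_t)\}$. For fixed $j$ the events in braces are nested, so their union over $t$ lies inside a single $L_t$.
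\end{proof}

\begin{lemma}\label{l:rigid}
Let a population consist of $n$ groups of mass $1/n$, where group $g$ follows one path $S_g$ with levels $D_g$. Suppose that for every $z<K$:
\begin{enumerate}
\item[(a)] the sets $\{S_g(z),S_g(z+1)\}$ are disjoint across groups;
\item[(b)] each $d$ is crossed by at most one group between $z$ and $z+1$;
\item[(c)] if $D_g(z)<d<D_g(z+1)$, then no group is at level $d$ at $z$.
\end{enumerate}
Then no other distribution over paths generates the same data.
\end{lemma}

\begin{proof}
Take any distribution over paths with the same data, and fix $z$. By \eqref{e:cross} and (b), each $d$ is crossed between $z$ and $z+1$ with probability $1/n$ if some group crosses it, and with probability zero otherwise.

Suppose group $g$ moves from level $a$ to level $b>a$, and let $E_g=\{S(z)=S_g(z)\}$. By (a), $\Pr(E_g)=1/n$ and the state $S_g(z)$ has no mass at $z+1$. So everyone in $E_g$ moves up. By (b) and (c), levels strictly between $a$ and $b$ have no mass at $z+1$. Hence everyone in $E_g$ crosses $a+1,\dots,b$, and nobody else crosses any of them.

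The state $S_g(z+1)$ has mass $1/n$ at $z+1$ and none at $z$. Those in it at $z+1$ have therefore crossed $b$, so they are exactly $E_g$. Individuals outside the events $E_g$ of the moving groups cross nothing and keep their state. Thus $S(z+1)$ is the same function of $S(z)$ as in the original population, and the distribution of $S(1)$ determines the rest.
\end{proof}

\subsection{Proof of Proposition \ref{p:choices}}

\subsubsection*{Proof of part (i)}
For $\bar D$ factors we use Vytlacil's construction. Let $U^d=\min\{z:D(z)\ge d\}$, or $K+1$ if there is no such $z$. Set $\pi^d_d(z)=z$ and all other thresholds to $\infty$.

For $K$ factors, let $U^j=-D(j)$, with $\pi^j_d(z)=-d$ if $z\le j$ and $\pi^j_d(z)=\infty$ otherwise. The product in Assumption \ref{a:hurdle} is then the indicator that $D(j)\ge d$ for all $j\ge z$, which equals $1(D(z)\ge d)$. The thresholds of factor $K$ do not depend on $z$.

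\subsubsection*{Proof of part (ii)}
Take groups $g=0,\dots,k-1$ of mass $1/k$. For $z\le k$, let $D_g(z)=g$ if $z\le g+1$ and $D_g(z)=k$ otherwise. Values $z>k$ repeat $z=k$. Let $Y_g(d)=1(g=\min\{d,k-1\})$. Then $\E[Y(d)]=1/k$ for all $d$.

In the data, $Y=1(D<k)$. For $z\le k$, each level $z-1,\dots,k-1$ has mass $1/k$ and the rest is at level $k$. These data are also generated by the single-index population with $T$ uniform on $\{0,\dots,k-1\}$, $D(z)=\min\{T+\min\{z,k\}-1,\,k\}$ and $Y(d)=1(d<k)$.

Now take any $r$-factor population that fits the data and has potential outcomes in $[0,1]$. At $z=k$, a share $1-1/k$ is seen with $Y(k)=0$, so $\E[Y(k)]\le1/k$. For $d<k$, let $I_d=\{D(1)=d\}$ and $L_d=\{D(d+1)\le d\}=\{D(d+1)=d\}$. Both have mass $1/k$, and $Y(d)=1$ on both. Hence $\E[Y(d)]\ge1/k+\Pr(I_d\setminus L_d)$. The $I_d$ partition the population, so Lemma \ref{l:union} gives
\[
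\sum_{d<k}\E[Y(d)-Y(k)]\ \ge\ \sum_{d<k}\Pr(I_d\setminus L_d)\ \ge\ 1-\Pr\Big(\bigcup_{d<k}L_d\Big)\ \ge\ 1-\frac rk .
\]
The original population violates this inequality for every $r<k$, so it needs $k$ factors. \qed

\subsection{Proof of Proposition \ref{p:data}}

Let $F_z$ be the distribution function of $D$ under $P_z$, and write $P_z(d,\cdot)$ for the measure $P_z(D=d,Y\in\cdot)$. For $T$ uniform on $(0,1)$, put $\tilde D(z)=\min\{d:F_z(d)\ge T\}$. Since $F_{z+1}\le F_z$, this is nondecreasing in $z$.

\subsubsection*{Proof of part (i)}
By Proposition \ref{p:choices}, it is enough to fit the data with $\lceil K/2\rceil$ factors. If $K$ is odd, add a copy of the last instrument value.

Fix an odd $z$. We first couple $P_z$ and $P_{z+1}$ with treatments $(\tilde D(z),\tilde D(z+1))$. This step follows the binary-instrument arguments of \citet{kwon2024} and \citet{miranda2026}. In the true population, let $\nu_d=\Pr(D(z)=D(z+1)=d,\,Y(d)\in\cdot)$, with total mass $\alpha_d$. Then $\nu_d\le P_z(d,\cdot)$ and $\nu_d\le P_{z+1}(d,\cdot)$. Moreover,
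\[
\alpha_d=\Pr\big(\{D(z+1)\le d\}\setminus\{D(z)\le d-1\}\big)\ \ge\ \max\{F_{z+1}(d)-F_z(d-1),0\}=:\beta_d ,
\]
and $\beta_d=\Pr(\tilde D(z)=\tilde D(z+1)=d)$.

Give those with $\tilde D(z)=\tilde D(z+1)=d$ one outcome, used at both instrument values, with measure $\tilde\nu_d=(\beta_d/\alpha_d)\nu_d$, reading $0/0$ as $0$. For $z'\in\{z,z+1\}$, give the other individuals with $\tilde D(z')=d$ outcomes with measure $P_{z'}(d,\cdot)-\tilde\nu_d\ge0$. These individuals are at different levels at $z$ and $z+1$, so their two outcomes can be drawn independently. This gives a distribution over paths of length two with marginals $P_z$ and $P_{z+1}$.

For even $z<K$, keep the true joint distribution of $(S(z),S(z+1))$. Consecutive couplings share a marginal, so they can be joined into a Markov chain. This is a distribution over paths that fits the data. In it, the values of $(D(2j-1),D(2j))$ are totally ordered coordinatewise. Each coordinate is therefore a nonincreasing function of
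\[
U^j=-D(2j-1)-D(2j).
\]
For $z\in\{2j-1,2j\}$, let $\pi^j_d(z)$ be the largest value of $U^j$ on $\{D(z)\ge d\}$, or $-2\bar D-1$ if that event is null. Then $D(z)\ge d$ if and only if $U^j\le\pi^j_d(z)$. Set all other thresholds to $\infty$.

\subsubsection*{Proof of part (ii)}
We may assume $k\ge2$. Note that $K\ge2k-1$ and $\bar D\ge k$. Take groups $g=0,\dots,k-1$ of mass $1/k$, with $Y_g(d)=1(d=g)$ and, for $z\le2k-1$,
\[
D_g(z)=\begin{cases}g&\text{if }z\le2g+1,\\ \lceil z/2\rceil&\text{if }z\ge2g+2.\end{cases}
\]
Larger values of $z$ repeat $z=2k-1$. We apply Proposition \ref{p:test}, proved below, with $\mathcal D=\{0,\dots,k-1\}$, $A_d=\{1\}$, $a_d=\max\{2d,1\}$ and $b_d=2d+1$.

Groups $g\ge d$ are at level $g$ at each of $1$, $a_d$ and $b_d$. Groups $g<d$ are below $d$ at $1$, at level $d$ with outcome zero at $a_d$, and at level $d+1$ at $b_d$. So the first three probabilities in $\theta_d$ all equal $1/k$, both brackets vanish, and $P_{b_d}(D\le d)=1/k$. The inequality reads $1\le r/k$.

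\subsubsection*{Proof of part (iii)}
Use the single-index treatments $\tilde D(1),\dots,\tilde D(K)$. Under EMCO, $P_z(d,\cdot)$ is nondecreasing in $z$ for $d\ge1$. We assign $Y(d)$ by induction on $z$, starting from $P_1(d,\cdot)$. Those who stay at $d$ from $z$ to $z+1$ have an outcome measure bounded by $P_z(d,\cdot)\le P_{z+1}(d,\cdot)$. Those who arrive at $z+1$ have never been at $d$, so they can be given the remainder of $P_{z+1}(d,\cdot)$. For $d=0$, the measure $P_z(0,\cdot)$ is nonincreasing in $z$, and the same induction runs backward from $K$. \qed

\subsection{Proof of Proposition \ref{p:test}}

Fix $d\in\mathcal D$ and let $E_z=\{D(z)=d,\,Y(d)\in A_d\}$. Anyone in $E_1\setminus E_{a_d}$ crosses $d+1$ between $1$ and $a_d$. Anyone in $E_{b_d}\setminus E_{a_d}$ crosses $d$ between $a_d$ and $b_d$. By \eqref{e:cross}, $\Pr(E_1\cup E_{b_d})$ is at most $\Pr(E_{a_d})$ plus the two brackets in $\theta_d$. Hence $\Pr(E_1\cap E_{b_d})\ge\theta_d$.

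These intersections are disjoint across $d$, because they specify different values of $D(1)$. Each lies in $\{D(b_d)\le d\}$. Lemma \ref{l:union} now gives the result. \qed

\subsection{Proof of Proposition \ref{p:approx}}

Let $\gamma=\delta/3$. For an integer $n$, put $m=4n$ and $\rho=5\log_2(n+1)/(4n)$. Fix $n$ so large that $\rho\le1$ and
\begin{equation}\label{e:n}
2\rho^{1-\gamma}\le m^{-(1-\delta/2)} .
\end{equation}
The constants $N$, $L$, $H$ and $C$ below depend only on $n$, and hence only on $\delta$.

\subsubsection*{Step 1: Rankings that no single ordering explains}

Let $\sigma_1,\dots,\sigma_m$ be rankings of $n$ groups. Given a linear order $\prec$ on the groups, call $(g,t)$ a \emph{record} if $\sigma_t$ ranks $g$ above every $g'\prec g$. We claim that the rankings can be chosen so that, for every $\prec$, at most a share $\rho$ of the $nm$ pairs are records.

Draw the rankings independently and uniformly, and fix $\prec$. The rank of the $a$th group among the first $a$ groups is uniform, and these ranks are independent across $a$ and $t$. So the number $R$ of records satisfies
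\[
\E[2^R]=\prod_{a=1}^n(1+1/a)^m=(n+1)^{4n}.
\]
Since $2^{\rho nm}=(n+1)^{5n}$, Markov's inequality gives $\Pr(R\ge\rho nm)\le(n+1)^{-n}<1/n!$. A union bound over $\prec$ proves the claim. Fix such rankings.

\subsubsection*{Step 2: A base population}

Start $n$ groups of mass $1/n$ at levels $0,\dots,n-1$. We extend their paths with three operations, using one new instrument value per step. Outcomes are zero except where stated.
\begin{itemize}
\item A \emph{march} moves the groups one per step, highest first, to levels above all those used before the march. It preserves their order and leaves an empty level between neighbors.
\item A \emph{swap} of two neighbors moves the lower one to the level of the upper one, where the mover has outcome one. In the next step the mover goes up one more level.
\item A \emph{pause} is a step in which nobody moves. It spans two instrument values.
\end{itemize}
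For $t=1,\dots,m$, use swaps to arrange the groups' levels according to $\sigma_t$, and then make pause $t$. Put a march before every swap and every pause, and end with a march. The level held by group $g$ in pause $t$ is visited by no other group and in no other pause. We call it the \emph{private level} $(g,t)$.

Let this base population have $N$ instrument values and levels $0,\dots,L-1$. It satisfies conditions (a)--(c) of Lemma \ref{l:rigid}. Let $p$ be its distribution over the finite set of paths with these levels and binary outcomes. Let $A$ be the matrix that sends a measure on that set to its $N$ marginals.

We use the error bound of \citet{hoffman1952}. It states that there is a constant $H$, depending only on $A$, such that if $\{q'\ge0:Aq'=y\}$ is nonempty, then every $q\ge0$ is within $\ell_1$ distance $H\|Aq-y\|_1$ of that set. For $y=\mu Ap$ with $\mu>0$, Lemma \ref{l:rigid} shows that the set is $\{\mu p\}$. Therefore
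\begin{equation}\label{e:hoffman}
\|q-\mu p\|_1\le H\,\|Aq-\mu Ap\|_1\qquad\text{for all } q\ge0,\ \mu>0 .
\end{equation}

\subsubsection*{Step 3: Nesting}

Let $B_0$ have two instrument values, one level, and outcome zero. Given $B_{s-1}$, with $K_{s-1}$ instrument values and $L_{s-1}$ levels, we form $B_s$ from the base population. Stretch each pause into $K_{s-1}$ consecutive instrument values, and each private level into a band of $L_{s-1}$ consecutive levels. During a pause, the members of each group follow a copy of $B_{s-1}$ shifted into that group's band, with paths drawn independently across pauses. While in the band before the pause, each member holds the first state of that path. After the pause, each holds the last state until leaving the band.

Then $B_s$ is a distribution over paths with binary outcomes, and for $s\ge1$ it satisfies Assumption \ref{a:late}. The recursions $K_s=mK_{s-1}+N-2m$ and $L_s=nmL_{s-1}+L-nm$ give
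\begin{equation}\label{e:size}
K_s\le Nm^s,\qquad L_s\le L(nm)^s\le Lm^{2s}.
\end{equation}

Fix $s\ge1$ and let $P_z$ denote the data of $B_s$. Call $B_s$ the \emph{block} of depth $0$. The $nm$ copies inside a block of depth $h<s$ are its \emph{children}. They are blocks of depth $h+1$, indexed by $(g,t)$. Blocks of depth $s$ are \emph{leaves}.

Each block has an interval of instrument values and a band of levels $\{x,\dots,x'-1\}$, whose \emph{edges} are $x$ and $x'$. The blocks of depth $h$ use $m^h$ disjoint intervals, and the $n^h$ blocks that share an interval have disjoint bands. Within the interval and band of such a block, the data equal $n^{-h}$ times the shifted data of $B_{s-h}$.

The \emph{markers} of a block of depth $h<s$ are the $N$ values in its interval that correspond to those of the base population, with each stretched pause represented by its first and last value. Let $\mathcal M_h$ be the set of the $Nm^h$ markers of depth $h$. For a leaf $\ell$, let $z_\ell$ be its first instrument value and $d_\ell$ its only level. Let $\mathcal M_s$ be the set of the $m^s$ values $z_\ell$. Define weights on instrument values by
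\[
w=\frac12\,\mathrm{Unif}(\mathcal M_s)+\frac1{2s}\sum_{h<s}\mathrm{Unif}(\mathcal M_h).
\]
Every instrument value is a marker of some block, so all weights are positive.

Suppose $L_s\le\bar D$. Let $Q$ be any population on these $K_s$ instrument values that satisfies Assumption \ref{a:late}(ii)--(iii) and Assumption \ref{a:hurdle}, with
\begin{equation}\label{e:r}
r\,(2\rho^{1-\gamma})^s\le\tfrac12 .
\end{equation}
We may take its factors to have finite support. We may also take its outcomes to be binary, since replacing $Y(d)$ by $1(Y(d)=1)$ does not increase any distance to $P_z$. Write $\Delta=\sum_zw_z\|P_z-Q_z\|_1$. The next two steps bound $\Delta$ from below.

\subsubsection*{Step 4: A close fit has few departures from the base paths}

Fix a block $b$ of depth $h<s$. Let $e_b$ be the sum, over its markers $z$, of the $\ell_1$ distance between $P_z$ and $Q_z$ restricted to its band. Let $f_b$ be the sum, over its two edges, of the $Q$-probability of crossing that edge during its interval.

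An individual in $Q$ is a \emph{visitor} of $b$ if she is in the band at some value in the interval, and a \emph{resident} if she is in it throughout. Visitors who are not residents cross an edge, so their mass is at most $f_b$.

Record each resident's states at the markers, collapsing each child's band to the corresponding private level with outcome zero. This gives a path in the finite set of Step 2. Call her a \emph{follower of group $g$} in $b$ if it is the base path of $g$. By monotonicity, a follower of $g$ is in the band of child $(g,t)$ throughout pause $t$. Let $v_b$ be the mass of visitors who are not followers of any group.

Let $q$ be the measure of the residents' collapsed paths. Collapsing the data $P_z$ in the same way gives $n^{-h}Ap$. Hence $\|Aq-n^{-h}Ap\|_1\le e_b+Nf_b$. By \eqref{e:hoffman}, with $C=1+HN$,
\begin{equation}\label{e:v}
v_b\le f_b+H(e_b+Nf_b)\le C(e_b+f_b).
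\end{equation}

It remains to control the crossings $f_b$. Let $x$ be the lower edge of $b$. Consider a stretched pause of $b$ running from $z$ to $z'$, and let $y$ be an edge of a child in this pause. By \eqref{e:cross}, the $Q$-probability of crossing $y$ during the pause equals
\[
\big[Q_{z'}(D\ge x)-Q_z(D\ge x)\big]+\big[Q_z(x\le D<y)-Q_{z'}(x\le D<y)\big].
\]
The first bracket is the probability of crossing $x$ during the pause. The second bracket vanishes when $Q$ is replaced by $P$, so it is at most the contribution of $z$ and $z'$ to $e_b$. We sum over the $2n$ edges in each pause and over the $m$ disjoint pauses to obtain
\[
\sum_{c\text{ child of }b}f_c\le2n(f_b+e_b).
\]

Let $\bar e_h$, $\bar f_h$ and $\bar v_h$ be $m^{-h}$ times the sums of $e_b$, $f_b$ and $v_b$ over the blocks of depth $h$. Since $m=4n$, we have $\bar f_{h+1}\le\frac12(\bar f_h+\bar e_h)$ for $h<s-1$. At depth zero nobody crosses the lower edge, so $\bar f_0\le Q_{K_s}(D\ge L_s)\le\bar e_0$. Adding these inequalities gives $\sum_{h<s}\bar f_h\le3\sum_{h<s}\bar e_h$.

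Because bands that share an interval are disjoint, $\bar e_h$ is at most $N$ times the average of $\|P_z-Q_z\|_1$ over $\mathcal M_h$. Thus $\sum_{h<s}\bar e_h\le2Ns\Delta$, and \eqref{e:v} yields
\begin{equation}\label{e:upper}
\sum_{h<s}\bar v_h\le8CNs\Delta .
\end{equation}

\subsubsection*{Step 5: Few factors force many departures}

Fix a block $b$ of depth less than $s$ and a factor $j$. Let $u(g)$ be the largest value that $U^j$ takes with positive probability among followers of $g$ in $b$, or $-\infty$ if they have no mass. Choose a linear order $\prec$ such that $g'\prec g$ implies $u(g')\ge u(g)$. Call the child $(g,t)$ \emph{closed to $j$} if it is not a record for this order. By Step 1, at most a share $\rho$ of the children of $b$ are not closed to $j$.

Suppose a leaf $\ell$ lies within, or is, a child $(g,t)$ of $b$ that is closed to $j$. Consider an individual with
\begin{equation}\label{e:fail}
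D(z_\ell)=d_\ell\quad\text{and}\quad U^j>\pi^j_{d_\ell+1}(z_\ell).
\end{equation}
(The final march ensures that $d_\ell<\bar D$.) She is a visitor of $b$, and we claim that she is not a follower. If she were, she would follow group $g$, since she is in the band $(g,t)$ during pause $t$. As $(g,t)$ is not a record, some $g'\prec g$ is ranked above $g$ by $\sigma_t$. Then $u(g')\ge u(g)>\pi^j_{d_\ell+1}(z_\ell)$. But followers of $g'$ are in a higher band at $z_\ell$. They have $D(z_\ell)\ge d_\ell+1$, so Assumption \ref{a:hurdle} gives $u(g')\le\pi^j_{d_\ell+1}(z_\ell)$. This contradiction proves the claim.

Now pick a leaf by starting at depth zero and choosing a child uniformly $s$ times. For a fixed $j$, each choice fails to be closed to $j$ with conditional probability at most $\rho$. By a union bound over sets of depths, the probability that at most $\gamma s$ choices are closed to $j$ is at most $2^s\rho^{(1-\gamma)s}$. Call a leaf \emph{good} if, for every $j$, more than $\gamma s$ of its choices are closed to $j$. By \eqref{e:r}, at least half of the $(nm)^s$ leaves are good.

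Every leaf has $P_{z_\ell}(D=d_\ell)=n^{-s}$, and leaves with the same $z_\ell$ have different levels. The average of $\|P_z-Q_z\|_1$ over $\mathcal M_s$ is at most $2\Delta$. Hence
\[
m^{-s}\sum_{\ell\text{ good}}Q_{z_\ell}(D=d_\ell)\ \ge\ \tfrac12-2\Delta .
\]

Anyone with $D(z_\ell)=d_\ell$ satisfies \eqref{e:fail} for some $j$. If $\ell$ is good, she is therefore a visitor but not a follower in more than $\gamma s$ of the blocks containing $\ell$. On the other hand, the leaves within a block of depth $h$ use only $m^{s-h}$ values $z_\ell$. So each individual has $D(z_\ell)=d_\ell$ for at most $m^{s-h}$ of them. Counting in these two ways gives
\[
\gamma s\sum_{\ell\text{ good}}Q_{z_\ell}(D=d_\ell)\ \le\ \sum_{h<s}\ \sum_{b\text{ of depth }h}m^{s-h}v_b\ =\ m^s\sum_{h<s}\bar v_h .
\]
Together with \eqref{e:upper}, this shows that $\gamma s(\frac12-2\Delta)\le8CNs\Delta$. The depth $s$ cancels, leaving
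\begin{equation}\label{e:delta}
\Delta\ \ge\ \Delta_0:=\frac{\gamma}{16CN+4\gamma}.
\end{equation}

\subsubsection*{Step 6: Choosing the depth and equalizing the weights}

Let $s$ be the largest integer with $m^s\le M/(2N+L)$. For large $M$ we have $s\ge1$, and \eqref{e:size} gives $K_s\le K/2$ and $L_s\le\bar D$. If $r\le M^{1-\delta}$, then \eqref{e:n} gives
\[
r\,(2\rho^{1-\gamma})^s\le M^{1-\delta}\left(\frac{m(2N+L)}{M}\right)^{1-\delta/2}.
\]
The right side tends to zero as $M$ grows. So \eqref{e:r} holds for all $M\ge M_0$, where $M_0$ depends only on $\delta$.

Repeat each instrument value $z$ of $B_s$ consecutively $\lceil w_zK/2\rceil$ times. This uses at most $K/2+K_s\le K$ values. Add copies of the last value until there are exactly $K$. These are the data in the proposition.

Given an $r$-factor population on these $K$ values, keep for each $z$ the copy at which its distance to $P_z$ is smallest. The result is a population $Q$ of the kind considered in Step 3. The average $\ell_1$ distance over all $K$ values is therefore at least $\Delta/2\ge\Delta_0/2$, by \eqref{e:delta}. Total variation is half the $\ell_1$ distance, so we may take $\varepsilon=\Delta_0/4$. \qed

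\subsection{Proof of Proposition \ref{p:linear}}

\subsubsection*{Proof of part (i)}
Vytlacil's construction in the proof of Proposition \ref{p:choices} satisfies Assumption \ref{a:linear} with $r=\bar D$. For $r=\lceil K/2\rceil$, take the population built for Proposition \ref{p:data}(i). Its factors are bounded and integer valued. For $z\in\{2j-1,2j\}$, the difference $x_d(z)=\pi^j_d(z)-\pi^j_d(2j-1)$ is a nonnegative integer. For constants $R_j>1$, define
\[
T_{dj}=R_j^{\,U^j-\pi^j_d(2j-1)-1/2},\qquad C^d(z)=R_j^{\,x_d(z)+1/4}\quad\text{for } z\in\{2j-1,2j\}.
\]
Then $\sum_jT_{dj}=\lambda_d'W$ for suitable $\lambda_d$, where $W=(R_1^{U^1},\dots,R_r^{U^r})$. Choose $R_1,R_2,\dots$ in turn so that $R_j^{1/4}\ge r+\sum_{j'<j}T_{dj'}$ for all $d$ and all individuals.

Let $z\in\{2j-1,2j\}$. If $D(z)<d$, then $T_{dj}\ge R_j^{x_d(z)+1/2}>C^d(z)$. If $D(z)\ge d$, then $T_{dj}\le R_j^{x_d(z)}$, and monotonicity gives $T_{dj'}\le1$ for all $j'>j$. In that case
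\[
\lambda_d'W\le R_j^{x_d(z)}\Big(r+\sum_{j'<j}T_{dj'}\Big)\le C^d(z).
\]

\subsubsection*{Proof of part (ii)}
We force the unobservables to rank the groups cyclically. Cyclic rankings are also used by \citet{bogomolnaia2007} to bound the dimension of spatial preferences.

Let $k=\min\{\lceil K/3\rceil,\bar D\}$, so that $K\ge3k-2$. Take groups $g=0,\dots,k$ of equal mass, with $Y_g(d)=g$ for all $d$. For $d=1,\dots,k$, put
\[
\tau_d(g)=g+d-1+(k+1)\,1(g<d),
\]
and let $D_g(z)$ be the number of these $d$ with $\tau_d(g)\le z$. Since $\tau_d(g)$ is strictly increasing in $d$, groups rise at most one level per step, and $D_g(z)\ge d$ exactly when $\tau_d(g)\le z$. For fixed $d$, $\tau_d$ is strictly increasing along the sequence
\begin{equation}\label{e:cycle}
d,\ d+1,\ \dots,\ k,\ 0,\ 1,\ \dots,\ d-1,
\end{equation}
and its values lie between $1$ and $3k-1\le K+1$. Lemma \ref{l:rigid} applies, so every population that satisfies Assumption \ref{a:late} and fits the data has these same paths.

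Suppose such a population satisfies Assumption \ref{a:linear}. Let $w_g$ be a value of $W$ that generates the treatments of group $g$. If $\tau_d(g)<\tau_d(g')$, then $\lambda_d'w_g\le C^d(\tau_d(g))<\lambda_d'w_{g'}$. So $\lambda_d'w_g$ is strictly increasing along \eqref{e:cycle}.

Consider the $k\times k$ matrix with entries $\lambda_d'(w_{g-1}-w_g)$ for $1\le d,g\le k$. Its off-diagonal entries are negative, and row $d$ sums to $\lambda_d'(w_0-w_k)>0$. It is therefore strictly diagonally dominant and has rank $k$. It is also the product of a $k\times r$ matrix and an $r\times k$ matrix, so $r\ge k$. \qed

\end{document}
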